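# The Capacity of Group-Theoretic Partial Matrix Multiplication with a Large Abelian Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsets of a finite group that violate the triple product property still multiply matrices correctly if suitable input entries are set to zero. We determine asymptotically how much can be computed in this way in $H\times B$, where $H$ is any fixed finite group and $B$ is a large abelian group. The largest partial product has $(\mu(H)-o(1))|B|$ terms, where $\mu(H)$ is the size of the largest identity submatrix of an explicit $|H|^2\times|H|^2$ matrix. This gives an exact criterion for such groups to prove $\omega<3$.

When $H$ is the Heisenberg group of order $q^3$, partial multiplication proves $\omega<3$ and no single full multiplication does. For symmetric groups we show $\mu(S_n)=(n!)^{2-o(1)}$, and products of symmetric and abelian groups give $\omega<2.591$. We also prove that finding the best set of zeros is NP-hard, even approximately, for subsets of cyclic groups.

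# 1 Introduction

The exponent of matrix multiplication, $\omega$, is the infimum of the numbers $r$ for which two complex $n\times n$ matrices can be multiplied in $O(n^r)$ arithmetic operations. Strassen [12] proved $\omega<2.81$ in 1969, Coppersmith and Winograd [7] reached $\omega<2.38$ in 1990, and a preprint of OpenAI [10] established $\omega\le 9/4$ in 2026.

Cohn and Umans [6] proposed bounding $\omega$ by embedding a matrix product in a group algebra. Their embedding needs three subsets with the *triple product property*. Cohn, Kleinberg, Szegedy and Umans [5] found such subsets in wreath products, large enough to prove $\omega<3$. The largest triple in a given group has since been studied under the name *TPP capacity* [8].

Bowen, Chen, Orem and van Schaardenburg [4] dropped the triple product property. The resulting errors, which they call *aliasing*, are removed by setting input entries to zero. Schönhage's theorem on partial matrix multiplication [11] then gives
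$$f^{\omega/3}\le D_\omega(G),\qquad\text{where } D_\tau(G)=\sum_i d_i^{\,\tau}. \tag{1}$$
Here $f$ counts the surviving terms of the product, and the $d_i$ are the character degrees of $G$. Inequality (1) excludes $\omega=3$ exactly when $f>D_3(G)$. In one example they lowered a bound from $2.9088$ to $2.9084$. They also showed that maximizing $f$ is NP-hard for abstract aliasing patterns, and left open whether patterns that come from groups are easier.

This paper asks how much aliasing can achieve. Let $f(G)$ be the maximum of $f$ over all subsets of $G$ and all valid choices of zeros. Let $\mu(H)$ be the largest number of quadruples $(w_i,x_i,y_i,z_i)\in H^4$ such that
$$w_jx_iy_jz_i=1\iff i=j.$$
Our main result, Theorem 2.6, is that for every fixed finite group $H$,
$$f(H\times B)=(\mu(H)-o(1))\,|B|$$
as $B$ runs through abelian groups of growing order. The value $\mu(H)|B|$ is never exceeded. Hence these groups prove $\omega<3$ through (1) if and only if $\mu(H)>D_3(H)$.

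For the Heisenberg group of order $q^3$ we find $\mu=q^4$, which passes this test, and we show that every full multiplication fails it. For symmetric groups, $\mu$ is within a factor $2^{O(n)}$ of the trivial upper bound $(n!)^2$. Finally, we answer the complexity question of [4]: the problem remains NP-hard in cyclic groups.

None of our bounds on $\omega$ improves on $9/4$; the results concern the power of the method. We also follow [4] in requiring every output entry to be correct. Vrana [13] and Li [9] treat partial products in which outputs may be discarded, and our upper bounds do not apply to that model.

# 2 Partial Multiplication and Alternating Families

All groups are finite. We first recall the framework of [4], and then prove matching upper and lower bounds.

## 2.1 Aliasing and Covers

Let $S,T,U\subseteq G$. The Cohn–Umans algorithm takes an $S\times T$ matrix $M$ and a $T\times U$ matrix $N$ and multiplies $\sum M_{s,t}\,s^{-1}t$ by $\sum N_{t,u}\,t^{-1}u$. It reports the coefficient of $s^{-1}u$ as entry $(s,u)$ of the product. Thus $M_{s,t}N_{t',u}$ contributes to output $(s',u')$ when
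$$s^{-1}t\,t'^{-1}u=s'^{-1}u'. \tag{2}$$

**Definition 2.1.** A solution of (2) is *trivial* if $s=s'$, $t=t'$ and $u=u'$. The nontrivial solutions form the *aliasing set* $A$. The sets $S,T,U$ have the *triple product property* if $A$ is empty.

Given $I\subseteq S\times T$ and $J\subseteq T\times U$, call the entries outside $I$ and $J$ *free*. The pair $(I,J)$ is a *cover* if every solution of (2) with $(s,t)$ and $(t',u)$ free is trivial. A triple $(s,t,u)$ *survives* if $(s,t)$ and $(t,u)$ are free.

We write $f(A)$ for the largest number of triples surviving a cover, and $f(G)$ for the maximum of $f(A)$ over all $S,T,U\subseteq G$.

**Theorem 2.2** ([4, Theorem 2.12]). *Every finite group satisfies $f(G)^{\omega/3}\le D_\omega(G)$.*

## 2.2 The Upper Bound: Alternating Families

**Definition 2.3.** An *alternating family* in $H$ is a list of quadruples $(w_i,x_i,y_i,z_i)\in H^4$ such that $w_jx_iy_jz_i=1$ if and only if $i=j$. Its largest possible length is $\mu(H)$.

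Equivalently, let $R_H$ be the matrix with rows indexed by $(x,z)\in H^2$ and columns by $(w,y)\in H^2$, whose entry is $1$ if $wxyz=1$ and $0$ otherwise. Then $\mu(H)$ is the size of the largest identity submatrix of $R_H$, allowing rows and columns to be reordered. In particular $\mu(H)\le |H|^2$.

**Theorem 2.4.** *If $B$ is abelian, then $f(H\times B)\le\mu(H)|B|$.*

*Proof.* Fix subsets of $G=H\times B$ and a cover. To each surviving triple $(s,t,u)$ attach the quadruple
$$(w,x,y,z)=(s,\ s^{-1}t,\ t^{-1}u,\ u^{-1}).$$
Then $wxyz=1$. If $(s',t',u')$ also survives, the equation $w'xy'z=1$ reads
$$s^{-1}t\,t'^{-1}u'=s'^{-1}u.$$
This is an instance of (2) with free entries $(s,t)$ and $(t',u')$ and output $(s',u)$. It must be trivial, so the two triples coincide. The quadruples therefore form an alternating family in $G$.

Sort them into $|B|$ classes according to the $B$-component of $x_iz_i$. Since $B$ is abelian and $w_jx_jy_jz_j=1$, the $B$-component of $w_jx_iy_jz_i$ equals that of $(x_jz_j)^{-1}x_iz_i$. This is trivial when $i$ and $j$ lie in the same class. So the $H$-components of each class form an alternating family in $H$, and each class has at most $\mu(H)$ members. ∎

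Taking $H$ trivial gives $f(B)\le|B|$. Thus aliasing gains nothing in abelian groups, which extends the corresponding fact for full multiplication in [6].

## 2.3 The Lower Bound: Separating Types

To reverse this argument, we give each member of an alternating family its own block of the two matrices. Equation (2) then involves four blocks, while the family controls only two at a time. The abelian factor will force the four to agree in pairs, at almost no cost.

The use of complementary supports in the next lemma comes from [5, Proposition 4.5].

**Lemma 2.5.** *Let $m\ge1$ and $0<\varepsilon<1$. Every sufficiently large abelian group $B$ has subsets $S_i,T_i,U_i$, for $1\le i\le m$, with the following properties.*

1. *$|S_i||T_i||U_i|\ge(1-\varepsilon)|B|$ for every $i$.*
2. *Suppose $s+t+u=s'+t'+u'$, where $(s,t,u)\in S_i\times T_i\times U_b$ and $(s',t',u')\in S_a\times T_j\times U_j$. Then $a=j$ and $b=i$. If also $i=j$, then $(s,t,u)=(s',t',u')$.*

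*Proof.* Choose $\ell\ge1$ with $\binom{2\ell}{\ell}\ge m$, and an integer $q\ge4$ with $(1-3/q)^{4\ell+1}\ge1-\varepsilon$. It suffices to construct the sets in a subgroup $B_0$, with $|B_0|$ in place of $|B|$. Adding a set of coset representatives for $B_0$ to each $T_i$ then gives both properties in $B$.

If $B$ is large, it has a subgroup $B_0$ of one of two kinds:

(a) a direct product of $4\ell$ groups, each of order at least $q$;

(b) a cyclic group of order $N\ge q^{4\ell+1}$.

Indeed, write $B$ as a product of cyclic groups. If (b) fails, their orders are bounded, so there are many of them, and they can be gathered into $4\ell$ products as in (a).

Call $0,\dots,2\ell-1$ the *low* positions and $2\ell,\dots,4\ell-1$ the *high* positions. Choose distinct $\ell$-element sets $P_1,\dots,P_m$ of low positions. Put $Q_i=P_i+2\ell$, and let $L_i$ consist of the positions outside $P_i\cup Q_i$.

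In case (a), index the factors by the positions, and let $E(P)$ be the set of elements with support exactly $P$. Put
$$S_i=E(P_i),\qquad T_i=E(L_i),\qquad U_i=E(Q_i).$$
Call a position *marked* in an element if that coordinate is nonzero.

In case (b), identify $B_0$ with $\mathbb Z/N$, and let $E(P)$ consist of the integers $\sum_{r\in P}c_rq^r$ with $2\le c_r\le q-2$. Define $S_i$ and $U_i$ as before, and put
$$T_i=E(L_i)+q^{4\ell}\cdot\{0,1,\dots,\lfloor N/q^{4\ell}\rfloor-2\}.$$
Every sum in property 2 lies in $[0,N)$, so the equation there holds over the integers. Call a position *marked* in an integer if its base-$q$ digit is at least $2$. At each position at most two summands have a nonzero digit, so all carries are $0$ or $1$.

In both cases $|S_i||T_i||U_i|\ge(1-3/q)^{4\ell+1}|B_0|$. In both cases, too, a position is marked in a sum if exactly one summand is nonzero there, and unmarked if none is.

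Now consider the equation in property 2. Every low position is marked on the left. If $a\ne j$, a position in $P_j\setminus P_a$ is unmarked on the right, which is impossible. Likewise every high position is marked on the right, and if $b\ne i$, a position in $Q_i\setminus Q_b$ is unmarked on the left. Hence $a=j$ and $b=i$.

If also $i=j$, the three summands on each side occupy the disjoint sets $P_i,L_i,Q_i$, and in case (b) everything above these positions belongs to the middle summand. The sum therefore determines the summands. ∎

**Theorem 2.6.** *For every finite group $H$ and every $\varepsilon>0$, all sufficiently large abelian groups $B$ satisfy*
$$(1-\varepsilon)\mu(H)|B|\ \le\ f(H\times B)\ \le\ \mu(H)|B|.$$

*Proof.* The upper bound is Theorem 2.4. For the lower bound assume $\varepsilon<1$. Take an alternating family of length $m=\mu(H)$, and take the sets of Lemma 2.5.

Applying property 2 with the same three summands on both sides shows that the $S_i$ are pairwise disjoint, and likewise the $T_i$ and the $U_i$. Define
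$$S=\bigcup_i\{w_i\}\times(-S_i),\qquad T=\bigcup_i\{w_ix_i\}\times T_i,\qquad U=\bigcup_i\{z_i^{-1}\}\times(-U_i).$$
Say that the elements of the $i$th part have *type* $i$. Leave an entry free exactly when its row and column have the same type. Then at least $(1-\varepsilon)m|B|$ triples survive.

It remains to check that this is a cover. Take a solution of (2) in which $s,t$ have type $i$ and $t',u$ have type $j$. Let $s'$ have type $a$ and $u'$ type $b$. Write the $B$-components of $s,t,t',u,s',u'$ as $-\sigma,\tau,\tau',-\upsilon,-\sigma',-\upsilon'$. The $B$-component of (2) is
$$\sigma+\tau+\upsilon'=\sigma'+\tau'+\upsilon,$$
so $a=j$ and $b=i$ by the lemma.

Since $(w_jx_j)^{-1}z_j^{-1}=y_j$, the $H$-component of (2) is now
$$x_iy_j=w_j^{-1}z_i^{-1}.$$
Thus $w_jx_iy_jz_i=1$, and so $i=j$. By the last assertion of the lemma, the solution is trivial. ∎

**Corollary 2.7.** *If $\mu(H)>D_3(H)$, then (1) proves $\omega<3$ in $H\times B$ for every sufficiently large abelian $B$. If $\mu(H)\le D_3(H)$, it does so for no abelian $B$.*

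*Proof.* Use $D_3(H\times B)=D_3(H)|B|$ together with Theorems 2.4 and 2.6. ∎

# 3 Exact Values for Heisenberg Groups

Let $H_h(q)$ be the group of triples $(a,b,c)\in\mathbb F_q^h\times\mathbb F_q^h\times\mathbb F_q$ with
$$(a,b,c)(a',b',c')=(a+a',\ b+b',\ c+c'+a\cdot b').$$
It has $q^{2h}$ linear characters, and $q-1$ characters of degree $q^h$ that vanish outside the center. Hence
$$D_3(H_h(q))=q^{2h}+(q-1)q^{3h}.$$

## 3.1 Partial Multiplication

**Theorem 3.1.** *For every prime power $q$ and every $h\ge1$,*
$$\mu(H_1(q))=q^4,\qquad \mu(H_h(2))=(2h+2)4^h.$$

*Proof.* For $H=H_h(q)$, the matrix $R_H$ is block diagonal. It has one block for each value $(\alpha,\beta)$ of
$$(a_x+a_z,\ b_x+b_z)=-(a_w+a_y,\ b_w+b_y).$$
Within a block, $wxyz=1$ is equivalent to
$$a_x\cdot b_y+b_z\cdot a_y+\rho+\gamma=0,$$
where $\rho=c_x+c_z+a_x\cdot b_z$ and $\gamma=c_w+c_y+a_w\cdot(b_y+\beta)$.

The row label $(a_x,b_z,\rho)$ and the column label $(b_y,a_y,\gamma)$ each take every value in $\mathbb F_q^{2h}\times\mathbb F_q$. Therefore $\mu(H)=q^{2h}\nu$, where $\nu$ is the largest number of labels $(u_i,\rho_i)$ and $(v_i,\gamma_i)$ satisfying
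$$u_i\cdot v_j+\rho_i+\gamma_j=0\iff i=j. \tag{3}$$

First let $h=1$. Choose a quadratic form $Q$ on $\mathbb F_q^2$ that vanishes only at zero, and let $p_i$ run through $\mathbb F_q^2$. Expanding $Q(p_i-p_j)$ gives an expression of the form (3), so $\nu\ge q^2$.

For the reverse inequality, let $\psi$ be a nontrivial additive character of $\mathbb F_q$, and put
$$F_\lambda(u)=\sum_{i:\,u_i=u}\psi(\lambda\rho_i),\qquad G_\lambda(v)=\sum_{j:\,v_j=v}\psi(\lambda\gamma_j).$$
Counting the solutions of (3) gives
$$q\nu=\nu^2+\sum_{\lambda\ne0}\ \sum_{u,v}F_\lambda(u)G_\lambda(v)\,\psi(\lambda\,u\cdot v).$$
The inner sum has modulus at most $q\|F_\lambda\|_2\|G_\lambda\|_2$.

The row labels are distinct, so $\sum_\lambda\|F_\lambda\|_2^2=q\nu$. Also $\|F_0\|_2^2\ge\nu$, because $F_0$ takes nonnegative integer values with sum $\nu$. Thus $\sum_{\lambda\neq0}\|F_\lambda\|_2^2\le(q-1)\nu$, and the same holds for $G_\lambda$. By Cauchy–Schwarz, $q\nu\ge\nu^2-q(q-1)\nu$, which gives $\nu\le q^2$.

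Now let $q=2$. Condition (3) says that $(u_i\cdot v_j+(1+\rho_i)+\gamma_j)_{i,j}$ is an identity matrix over $\mathbb F_2$. Its rank is at most $2h+2$, so $\nu\le2h+2$.

Conversely, let $n=2h+2$ and $\rho_i=\gamma_i=1+\delta_{in}$. The $n\times n$ matrix $(1+\delta_{ij}+\rho_i+\gamma_j)$ has zero last row and column. The remaining block has odd size $2h+1$ and entries $1+\delta_{ij}$, so it annihilates the all-ones vector. The matrix therefore has rank at most $2h$ and can be written as $(u_i\cdot v_j)$. These labels satisfy (3). ∎

**Example 3.2.** The inequality $(2h+2)4^h>4^h+8^h$ holds exactly for $h\le2$. After multiplication by a large abelian group, the groups $H_h(2)$ of orders $8$ and $32$ therefore prove $\omega<3$ through (1). Those of order $128$ or more never do.

## 3.2 Comparison with Full Multiplication

Since $q^4>q^4-q^3+q^2=D_3(H_1(q))$, every group $H_1(q)$ passes the test of Corollary 2.7. We show that aliasing is essential for this. As in [3], we count solutions by Fourier analysis.

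**Theorem 3.3.** *Let $B$ be abelian. If $S,T,U\subseteq G=H_1(q)\times B$ have the triple product property, then*
$$|S||T||U|\le\tfrac12(q^4+q^3)|B|\le D_3(G).$$

*Proof.* We begin with an inequality for positive semidefinite matrices:
$$\operatorname{Re}\operatorname{tr}(PQR)\ge-\tfrac16\big[\operatorname{tr}(PQ)\operatorname{tr}R+\operatorname{tr}(QR)\operatorname{tr}P+\operatorname{tr}(RP)\operatorname{tr}Q\big]. \tag{4}$$
By linearity in each matrix, we may assume that $P,Q,R$ project onto unit vectors $a,b,c$. The bracket is then
$$\kappa=|\langle a,b\rangle|^2+|\langle b,c\rangle|^2+|\langle c,a\rangle|^2.$$
If the left side of (4) is negative, write it as $-r^3$. The arithmetic–geometric mean inequality gives $\kappa\ge3r^2$. The Gram determinant $1-\kappa-2r^3$ is nonnegative, so $r\le1/2$. Hence $\kappa\ge6r^3$, proving (4).

Let $F=|S||T||U|$. For an irreducible unitary representation $\pi$ of $G$, put $P_\pi=\sum_{s,s'\in S}\pi(s's^{-1})$. Define $Q_\pi$ and $R_\pi$ in the same way from $T$ and $U$. These matrices are positive semidefinite. Counting the solutions of (2) gives
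$$|G|F=\sum_\pi d_\pi\operatorname{tr}(P_\pi Q_\pi R_\pi). \tag{5}$$
The trivial character contributes $F^2$, and the other linear characters contribute nonnegative terms.

The remaining $\pi$ have degree $q$. They correspond to the characters $\chi$ of the center $Z$ that are nontrivial on the commutator subgroup $G'$. The trace of $\pi$ is $q\chi$ on $Z$ and zero elsewhere. For $g\in Z$, the sum of $\chi(g)$ over these $\chi$ is
$$|B|\big(q\,[g=1]-[g\in G']\big)\le(q-1)|B|\,[g=1].$$
Expanding the traces and using the triple product property, we get
$$\sum_{d_\pi=q}\operatorname{tr}(P_\pi Q_\pi)\operatorname{tr}R_\pi\le q^2(q-1)|B|F.$$
The same bound holds for the two cyclic shifts.

Now (4) and (5) give $|G|F\ge F^2-\tfrac12q^3(q-1)|B|F$, which is the first inequality. The second is equivalent to $(q-1)(q-2)\ge0$. ∎

# 4 Improving the Symmetric Group Construction through Aliasing

## 4.1 The Original Construction

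Cohn and Umans [6] arranged $n$ points in a triangle and took the three subgroups of the symmetric group $S_n$ that move points parallel to its sides. These have the triple product property and have order $(n!)^{1/2-o(1)}$. They narrowly fail to bound $\omega$, and it was later shown that triples of Young subgroups cannot yield nontrivial bounds [2].

Partial multiplication can make use of a fourth direction.

## 4.2 Adding a Fourth Subgroup

Let $k=\lceil\sqrt n\rceil$, and let $S_n$ act on the right on a set $\Omega$ of $n$ points of the $k\times k$ integer grid. Put
$$e_1=(1,0),\quad e_2=(1,1),\quad e_3=(0,1),\quad e_4=(-1,1).$$
Let $K_r$ be the subgroup that moves every point parallel to $e_r$.

**Lemma 4.1.** *If $k_r\in K_r$ and $k_1k_2k_3k_4=1$, then every $k_r$ is the identity. Moreover $|K_r|\ge\sqrt{n!}/7^n$.*

*Proof.* An element $g\in K_r$ sends each point $p$ to $pg=p+\lambda(p)e_r$. On every line parallel to $e_r$, the numbers $\lambda(p)$ sum to zero and $\det(p,e_r)$ is constant. Hence
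$$\sum_{p\in\Omega}\det(p,pg)=0. \tag{6}$$

Applying $k_1,k_2,k_3,k_4$ in turn carries a point $p_0$ around a closed path $p_0,p_1,p_2,p_3,p_4=p_0$. Write its steps as $ae_1,be_2,ce_3,de_4$. Closure gives $a=d-b$ and $c=-b-d$. Twice the signed area of the path is therefore
$$\sum_{r=1}^4\det(p_{r-1},p_r)=ab+ac+bc=-(b^2+d^2).$$
Summing over $p_0\in\Omega$ gives zero, by (6). So $b=d=0$ on every path, and then $a=c=0$.

At most $2k\le4\sqrt n$ lines in a given direction meet $\Omega$. The index of $K_r$ is thus a multinomial coefficient of size at most $(4\sqrt n)^n$. Since $n^n\le e^nn!$ and $4\sqrt e<7$, the bound on $|K_r|$ follows. ∎

**Theorem 4.2.** *For every $n$, we have $(n!)^2/7^{4n}\le\mu(S_n)\le(n!)^2$.*

*Proof.* To $(k_1,k_2,k_3,k_4)\in K_1\times K_2\times K_3\times K_4$ attach
$$(w,x,y,z)=(k_4^{-1}k_1,\ k_1^{-1}k_2,\ k_2^{-1}k_3,\ k_3^{-1}k_4).$$
For two such quadruples, $w'xy'z$ is conjugate to
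$$(k_1'k_1^{-1})(k_2k_2'^{-1})(k_3'k_3^{-1})(k_4k_4'^{-1}).$$
By Lemma 4.1 the quadruples form an alternating family. The upper bound holds in every group. ∎

For comparison, Theorem 2.2 and $D_\omega(G)\le|G|^{\omega/2}$ give $f(S_n)\le(n!)^{3/2}$. A large abelian factor raises this to $(n!)^{2-o(1)}$ per element of that factor.

## 4.3 The Resulting Exponent

The construction of Theorem 2.6 uses a very large abelian group, which dilutes the bound on $\omega$. We can do better by combining Lemma 4.1 with the simultaneous abelian construction of [5, Sections 4 and 6]. That construction leaves errors in the outputs between different blocks. The fourth subgroup removes them.

**Theorem 4.3.** *Let $C_7$ be cyclic of order $7$. Inequality (1), applied in the groups $S_n\times C_7^{6\ell}$ for suitable $n,\ell\to\infty$, gives*
$$\omega\le\frac{9\log7}{\log864}<2.591.$$

*Proof.* Let $N=\binom{2\ell}{\ell}$, and list the $\ell$-element subsets of $\{1,\dots,2\ell\}$ as $P_0,\dots,P_{N-1}$. Let $E_r\subseteq C_7^{2\ell}$ consist of the vectors with support exactly $P_r$, and $F_r$ of those with support exactly its complement.

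By Behrend's theorem [1], there is a set $\Lambda$ of $N^{1-o(1)}$ integers in $[0,N/3)$ with no nonconstant three-term arithmetic progression. Let $V$ consist of the integer triples $v$ with
$$v_1+v_2+v_3=N-1,\qquad 0\le v_2<N/3,\qquad v_1-v_2\in\Lambda.$$
Their coordinates lie in $[0,N-1]$, and $16^{\ell-o(\ell)}\le|V|\le16^\ell$.

Choose the least $n$ with $\sqrt{n!}/7^n\ge16^\ell$, so that $n=o(\ell)$. Pick distinct elements $g_v\in K_4$ for $v\in V$. Let $S,T,U$ be the unions over $v\in V$ of
$$\begin{aligned}
S^{(v)}&=g_vK_1\times E_{v_1}\times\{0\}\times F_{v_3},\\
T^{(v)}&=g_vK_2\times F_{v_1}\times E_{v_2}\times\{0\},\\
U^{(v)}&=g_vK_3\times\{0\}\times F_{v_2}\times E_{v_3}.
\end{aligned}$$
The unions are disjoint, because $K_4$ meets each other $K_r$ trivially. Leave an entry free exactly when its row and column have the same type $v$.

Take a solution of (2) with $s,t$ of type $i$, with $t',u$ of type $j$, and with $s',u'$ of types $a,b$. Let $k_1,k_2,k_2',k_3,k_1',k_3'$ be the subgroup factors of $s,t,t',u,s',u'$. The $S_n$-component of (2) rearranges to
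$$(k_1'k_1^{-1})(k_2k_2'^{-1})(k_3k_3'^{-1})(g_b^{-1}g_a)=1.$$
By Lemma 4.1, $a=b$ and $k_r=k_r'$ for $r=1,2,3$.

In the three copies of $C_7^{2\ell}$, equation (2) reads respectively
$$t-s=t'-s',\qquad u-t'=u'-t,\qquad s'-u'=s-u.$$
Each left side has full support. This forces $j_1=a_1$, $a_2=i_2$ and $i_3=j_3$. The last equality gives $i_1+i_2=j_1+j_2$, and hence
$$(i_1-i_2)+(j_1-j_2)=2(a_1-a_2).$$
The three differences lie in $\Lambda$, so they are equal. It follows that $i=j=a$. Disjointness of supports now shows that the solution is trivial.

We have a cover with at least $|V|\,6^{6\ell}(n!)^{3/2}7^{-3n}$ surviving triples. Since $D_\omega(S_n)\le(n!)^{\omega/2}$, inequality (1) gives
$$\big(|V|\,6^{6\ell}\,7^{-3n}\big)^{\omega/3}\le7^{6\ell}.$$
Letting $\ell\to\infty$ yields $(16\cdot6^6)^{\omega/3}\le7^6$, and $16\cdot6^6=864^2$. ∎

# 5 The Complexity of a Best Cover in a Given Group

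The hardness proof in [4, Theorem 5.1] encodes an independent set in an inner product with prescribed aliasing, but does not realize that aliasing in a group. We keep their encoding. To realize it, we add rows and columns that create the required aliasing and cannot themselves contribute to $f$.

Write $\alpha(\Gamma)$ for the independence number of a graph $\Gamma$.

**Theorem 5.1.** *From a graph $\Gamma$ on $n$ vertices one can construct, in polynomial time, three subsets of a cyclic group of order $O(n^5)$ whose aliasing set satisfies $f(A)=\alpha(\Gamma)$.*

*Proof.* Label the vertices $1,\dots,n$, and put $t_a=a+2na^2$. A nonzero difference $t_a-t_b$ determines $(a,b)$: its residue modulo $2n$ gives $a-b$, and its value then gives $a+b$.

List the edges as $\{a_r,b_r\}$ for $1\le r\le m$, and put $\delta_r=t_{a_r}-t_{b_r}$. Let $L=6n^3$, so that $|t_a-t_b|<L/2$. Choose $M\in\{(m+1)L,(m+1)L+1\}$ not divisible by $13$. In the cyclic group $G=\mathbb Z_M\times\mathbb Z_{13}$, take
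$$\begin{aligned}
S&=\{(0,0)\}\cup\{(rL,c):1\le r\le m,\ c=1,2\}\cup(\mathbb Z_M\times\{3,7\}),\\
T&=\{(t_a,0):1\le a\le n\},\\
U&=\{(0,0)\}\cup\{(rL+\delta_r,c):1\le r\le m,\ c=1,2\}\\
&\qquad\cup(\mathbb Z_M\times\{4,5,6,8,9,10,11,12\}).
\end{aligned}$$
Equation (2) becomes $(u-s)+(t-t')=u'-s'$. We abbreviate $(0,0)$ to $0$ and $(t_a,0)$ to $t_a$.

We claim that every pair $(s,u)$ other than $s=u=0$ shares its difference with another pair. The set $\{4,5,6,8,9,10,11,12\}-\{3,7\}$ contains every nonzero residue modulo $13$. So a difference with nonzero second coordinate has at least $M$ representations. The remaining pairs have differences $((r-r')L+\delta_r,\,0)$, and each of these occurs for both $c=1$ and $c=2$.

Taking $t=t'$ in (2), we conclude that only triples $(0,t_a,0)$ can survive a cover.

Next suppose $t_a-t_b\equiv(r-r')L+\delta_r\pmod M$. The two sides differ by less than $M$, so they are equal as integers. Since $|t_a-t_b-\delta_r|<L$, we get $r=r'$, and then $(a,b)=(a_r,b_r)$.

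Therefore the entries $(0,t_a)$ and $(t_b,0)$ occur together in a nontrivial solution exactly when $(a,b)=(a_r,b_r)$ for some $r$. The surviving triples of any cover thus correspond to an independent set. Conversely, freeing just the entries $(0,t_a)$ and $(t_a,0)$ for $a$ in an independent set gives a cover. ∎

**Corollary 5.2.** *Let groups be given by multiplication tables.*

1. *For every fixed $0<\varepsilon<1/5$, it is NP-hard to approximate $f(A)$ within a factor $|G|^{1/5-\varepsilon}$, even for subsets of a cyclic group $G$.*
2. *For subsets of a general finite group $G$, it is NP-hard to decide whether $f(A)>D_3(G)$, that is, whether some cover proves $\omega<3$ through (1).*

*Proof.* Zuckerman [14] proved that approximating $\alpha(\Gamma)$ within $n^{1-\eta}$ is NP-hard for every fixed $\eta>0$. With Theorem 5.1, this gives the first assertion.

For the second, fix a group $G_0$ with subsets $S_0,T_0,U_0$ that have the triple product property and satisfy $F_0=|S_0||T_0||U_0|>D_3(G_0)$. Such a group is given in [5, Section 2].

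Given $\Gamma$ and an integer $2\le k\le n$, take $G,S,T,U$ from Theorem 5.1. Choose the least $r$ for which
$$\rho=\frac{F_0^r}{|G|\,D_3(G_0)^r}\ge1,$$
and put $W=\lceil(k-1)\rho\rceil$. Then $r=O(\log n)$ and $\rho=O(1)$, so $G_1=G\times G_0^r\times\mathbb Z_W$ has polynomial order. In $G_1$ take the subsets
$$S\times S_0^r\times\{0\},\qquad T\times T_0^r\times\{0\},\qquad U\times U_0^r\times\{0\},$$
and call their aliasing set $A_1$.

Over each fixed triple in $S_0^r\times T_0^r\times U_0^r$, a cover of $A_1$ restricts to a cover of $A$. Conversely, a cover of $A$ pulls back to a cover of $A_1$, by the triple product property in $G_0$. Hence $f(A_1)=\alpha(\Gamma)F_0^r$, and
$$f(A_1)>D_3(G_1)\iff\alpha(\Gamma)\rho>W\iff\alpha(\Gamma)\ge k.$$
This reduces the independent set problem to the stated decision problem. ∎

# 6 Conclusion

Choosing the best zeros for given subsets is hard even in cyclic groups. When the subsets may also be chosen and a large abelian direct factor is present, the optimum has an exact asymptotic description: it is $\mu(H)$ per element of that factor. The description shows that aliasing can prove $\omega<3$ in groups where no single full multiplication does.

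The hope expressed in [4], that aliasing might improve the best known bound on $\omega$, remains unrealized here. Theorem 2.6 keeps $H$ fixed as $B$ grows, whereas good exponents require $|B|$ to be at most polynomial in $|H|$. Theorem 4.3 gives one construction in that range. Determining $f(H\times B)$ throughout that range is open.
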